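# Dimension Reduction Faster than Root-$n$: Minimax Rates for Heavy-Tailed Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sufficient dimension reduction, heavy-tailed predictors are usually treated as a threat to root-$n$ consistency. This paper shows that they allow faster rates, and determines the minimax rate for the central mean subspace when both the link and the predictor density are unknown. For $k\ge2$ indices, tail index $\alpha$, and a link with bounded derivatives and nondegenerate gradient, the rate is $n^{-1/2}$ if $\alpha>2$, $(n\log n)^{-1/2}$ if $\alpha=2$, and $n^{-(k+2)/(2k+2\alpha)}$ if $\alpha<2$. A two-index model with Cauchy predictors thus has rate $n^{-2/3}$. The general theorem covers links of polynomial growth, and exhibits two further regimes for a single index. The rates are attained by a forward regression on local differences, which needs neither moments nor symmetry of the predictors. The lower bounds hold even for a known elliptical density. We also construct a confidence set that has uniform coverage and shrinks at these rates up to logarithms, without knowledge of the tail index, the growth, the smoothness or the structural dimension.

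## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$ (Li, 1991). For the regression mean, the model is
$$
\mathrm E(Y\mid X)=g(B^\top X),\qquad B^\top B=I_k,\quad 1\le k<p, \tag{1}
$$
with an unknown link $g$. The smallest such $\mathrm{Span}(B)$ is the central mean subspace (Cook and Li, 2002). For fixed $p$, the benchmark for estimating it has long been $n^{-1/2}$. Minimax results such as those of Lin et al. (2021) and Huang et al. (2023) have this dependence on $n$.

Inverse regression methods, beginning with sliced inverse regression (Li, 1991), are sensitive to extreme values of $X$. Their heavy-tailed versions limit the influence of those values, by projection onto a contour (Wang et al., 2008; Luo et al., 2009), by robust weighting (Dong et al., 2015), or through Kendall's tau matrix (Chen et al., 2022).

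Forward regression methods include principal Hessian directions (Li, 1992), minimum average variance estimation (Xia et al., 2002), structure adaptation (Hristache et al., 2001; Dalalyan et al., 2008) and semiparametric estimating equations (Ma and Zhu, 2012). Their guarantees are also of order $n^{-1/2}$ at best. Li, Wang, Gao and Ng (2024) proposed principal square response forward regression (PSRFR) and tested it with multivariate $t_3$, $t_2$ and Cauchy predictors. In their model NN4 with Cauchy predictors, its average trace correlation is $0.752$, $0.730$ and $0.727$ at $n=100$, $300$ and $500$. None of the six methods compared there exceeds $0.79$. This raises the question of how accurately such a subspace can be estimated at all.

Two known results suggest that extreme predictors should help. Linear regression with infinite-variance regressors can converge faster than root-$n$ (Davis and Wu, 1997). For a single index with unknown integrable link and random-walk regressors, Dong et al. (2016) obtain the rate $n^{-3/4}$. To our knowledge, the minimax rate for independent heavy-tailed predictors and an unknown link has not been determined. The difficulty is that the observations with the greatest leverage lie where the data are too sparse to learn the link.

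This paper finds that rate. It depends on the tail index, on $k$, and on the growth and smoothness of $g$. Theorem 1 gives an estimator and Theorem 2 the matching lower bound. Theorem 3 treats an additional single-index regime, and Theorem 4 gives adaptive confidence sets. We use three established ideas: differencing to remove an unknown function (Yatchew, 1997; Wang et al., 2011), iterative refinement of an index (Hristache et al., 2001), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Section 2 presents the estimator and the theorems. Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Proposed Methodology

We observe $n$ independent copies of $(X,Y)$ satisfying (1), with $p$ fixed and $\mathrm{Var}(Y\mid X)\le L$, where $L\ge1$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. The loss $d(\hat B,B)$ is the operator norm of the difference of the orthogonal projections onto the two spans. It equals one if their dimensions differ.

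**Assumption 1.** For some $\alpha>0$, the density $f$ of $X$ is $m=\lceil k/2\rceil$ times continuously differentiable, and
$$
f(x)\ge L^{-1}\langle x\rangle^{-p-\alpha},\qquad |\partial^\nu f(x)|\le L\langle x\rangle^{-p-\alpha-|\nu|}\quad(0\le|\nu|\le m).
$$

This holds for every multivariate $t_\alpha$ law, and for finite mixtures of such laws with arbitrary locations and nonsingular scatter matrices.

**Assumption 2.** For some $s>1$, $\gamma>0$ and $\kappa\in[\gamma/s,\gamma]$, the link has derivatives of order $s_0=\lceil s\rceil-1$, and:

(a) $|\nabla g(u)|\le L\langle u\rangle^{\gamma-1}$;

(b) $|\partial^\nu g(u)-\partial^\nu g(u')|\le L\langle u\rangle^{(\kappa-1)s}|u-u'|^{s-s_0}$ for $|\nu|=s_0$ and $|u-u'|\le\langle u\rangle/2$;

(c) $\int_{T\le|u|\le2T}\nabla g\,\nabla g^\top du\succeq L^{-1}T^{k+2\gamma-2}I_k$ for all $T\ge L$.

The choice $\gamma=\kappa=1$ is the usual Hölder class with bounded gradient, which allows persistent oscillation. When $\kappa=\gamma/s$, each derivative lowers the growth by one power, as for polynomials. We call these links *regular*. Condition (c) says that all $k$ directions remain active in the tails.

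Let $\mathcal P$ be the class of laws satisfying these conditions for given $(k,\alpha,\gamma,\kappa,s,L)$. Define
$$
\tau=\min(2,\alpha+k),\qquad T_n=n^{1/(\alpha+\kappa k)},\qquad
r_n=\Big\{n\ell_n\int_1^{T_n}x^{\tau\gamma-\alpha-1}dx\Big\}^{-1/\tau}, \tag{2}
$$
where $\ell_n=\log n$ if $\alpha+k=2$ and $\ell_n=1$ otherwise. If $\alpha+k>2$, and hence whenever $k\ge2$,
$$
r_n\asymp\begin{cases}
n^{-1/2},&\alpha>2\gamma,\\
(n\log n)^{-1/2},&\alpha=2\gamma,\\
n^{-(2\gamma+\kappa k)/(2\alpha+2\kappa k)},&\alpha<2\gamma.
\end{cases} \tag{3}
$$

Here is the intuition for (3). About $nT^{-\alpha}$ observations have $|B^\top X|\asymp T$, and each carries information of order $T^{2\gamma}$ about a rotation of $B$. At that radius, $g$ is within noise level of a polynomial on cells of side $T^{1-\kappa}$. There are about $T^{\kappa k}$ such cells. Beyond $T_n$, most observations are alone in their cells and can be explained by changing $g$.

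### 2.1 Local Difference Estimator

We first describe one update of a current orthonormal basis $\tilde B$. It uses two independent samples whose sizes are Poisson with mean $n$. Complete $\tilde B$ to an orthogonal matrix $(\tilde B,\tilde A)$, and put
$$
\delta=d(\tilde B,B),\qquad O=B^\top\tilde B,\qquad \Delta=O^{-1}B^\top\tilde A.
$$
For small $\delta$, we have $\mathrm{Span}(B)=\mathrm{Span}(\tilde B+\tilde A\Delta^\top)$ and $\delta\le|\Delta|\le C\delta$. Here $k\times(p-k)$ matrices are treated as Euclidean vectors.

At a radius $T$, use the coordinates $u=\tilde B^\top X/T$ and $w=\tilde A^\top X/T$. Then
$$
\mathrm E(Y\mid X)=G(u+\Delta w),\qquad G(u)=g(TOu).
$$
The *cells* are the cubes $Q$ of a grid of side $h$ that lie in $\{1/2\le|u|\le3\}$. Their centers are denoted by $z_Q$.

*Gradients, from the first sample.* Let $\bar Y(z)$ be the average response over $|u-z|\le\varepsilon t$, $|w|\le1$, with empty averages set to zero. Form the vector with entries $\{\bar Y(z_Q+te_i)-\bar Y(z_Q)\}/t$, $i\le k$. Let $\hat G_Q$ be its projection onto the ball of radius $\Gamma$.

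*Differences, from the second sample.* Fix an integer $\bar s\ge\max(s,p)$, and let $J$ be the dimension of the polynomials of degree at most $\bar s$ on $\mathbb R^k$. Fix $J$ disjoint closed balls in the unit cube such that interpolation by these polynomials is uniquely solvable at any $J$ points, one from each ball. Small balls around a unisolvent set have this property. Place a scaled copy of the balls in every cell, and retain the observations with $|w|\le W$.

A cell is *usable* if its first ball contains exactly two retained points $u_0,u_1$, ordered lexicographically, with $|u_0-u_1|\le\rho h$, and each other ball contains exactly one retained point $u_i$. Let $L_1,\dots,L_J$ be the Lagrange polynomials for $u_1,\dots,u_J$. Put $a_0=1$, $a_i=-L_i(u_0)$, and
$$
D_Q=\sum_{i=0}^Ja_iY_i,\qquad V_Q=\sum_{i=0}^Ja_iw_i,\qquad Z_Q=\mathrm{vec}(\hat G_QV_Q^\top).
$$
The weights annihilate polynomials, so $D_Q$ is approximately $Z_Q^\top\Delta$ plus noise.

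*Pooling.* Take $K\ge1$ and a nonempty finite set $\mathcal T$ of radii, each a power of $8$ that is at least $L$. For $T\in\mathcal T$ write $N=nT^{-\alpha}$ and $\Lambda=T^{(\kappa s-\gamma)/(s-1)}$, so that $1\le\Lambda\le T^\kappa\le T^\gamma$. Choose $\rho\in(0,1]$, and set
$$
h=N^{-1/k},\qquad W=KT^{-\gamma},\qquad t=\varepsilon/\Lambda,\qquad \Gamma=C_0T^\gamma, \tag{4}
$$
each rounded up to a power of two. Define
$$
v(W)=\int_1^{2W}x^{1-k-\alpha}dx,\qquad \mathcal I=\sum_{T\in\mathcal T}\rho^kNT^{2\gamma}v(W).
$$
Summing over the usable cells of all radii, let $H=\sum Z_QZ_Q^\top$. Set $\hat\Delta=H^{-1}\sum Z_QD_Q$ if $\lambda_{\min}(H)\ge\lambda_0\mathcal I$, and $\hat\Delta=0$ otherwise. The constants $C_0,\lambda_0$ depend only on $\mathcal P$ and the fixed balls. The updated space is $\mathrm{Span}(\tilde B+\tilde A\hat\Delta^\top)$. Its distance from $\mathrm{Span}(B)$ is at most $|\hat\Delta-\Delta|$, since both spaces are graphs over $\mathrm{Span}(\tilde B)$.

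**Lemma 1.** *Given $\theta>0$, the following holds for all sufficiently small $\varepsilon$, and then all sufficiently small $\eta$. Suppose that $T^\gamma\le K$ and $\Lambda h\le\eta$ for every $T\in\mathcal T$, and that*
$$
\sum_{T\in\mathcal T}(\rho T^{\kappa s}h^s)^2\le1,\qquad \delta K\le\eta,\qquad K^2\le\eta\mathcal I. \tag{5}
$$
*Then $\mathrm E|\hat\Delta-\Delta|^2\le\theta\delta^2+C/\mathcal I$, uniformly over $\mathcal P$.*

See Appendix A.1 for the proof. The full procedure repeats the update, moving outward as the estimate improves.

**Algorithm 1 (local difference forward regression).**

1. From half of the data, estimate the gradient of $x\mapsto\mathrm E(Y\mid X=x)$ by difference quotients of local averages, with step $1/\log n$ and averaging radius $1/\log^2n$. Integrate its outer product over $|x|\le\log\log n$. The pilot is the span of the eigenvectors with eigenvalue above one. Its dimension estimates $k$.
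2. Take a large constant $j_0$ and $j_1=\lfloor\log_2(n/16)\rfloor$. For $j_0\le j\le j_1+1$, put $\eta_j=\min(j,\,j_0+j_1-j)^{-2}$ and $K_j=\eta_j/r_{2^j}$.
3. For $j=j_0,\dots,j_1$, update using two fresh Poisson samples of mean size $2^j$, with $K=K_j$, $\rho=1$, and all radii satisfying $T^\kappa h\le\eta$. Return the last estimate, or the pilot if the data run out.

**Remark 1.** PSRFR cannot serve as the pilot in general. For $X\sim N(0,\Sigma)$ and $Y=\beta^\top X$, its population matrix is $(\beta^\top\Sigma\beta)\Sigma^{-1}+2\beta\beta^\top$. This has $\beta$ as an eigenvector only if $\Sigma$ does. Theorem 1 of Li et al. (2024) therefore needs a further condition, such as $\Sigma\propto I_p$. We do not use that theorem.

### 2.2 Asymptotic Properties

**Theorem 1.** *For every $\beta\in(0,1)$, the constants in Algorithm 1 can be chosen so that, for some $C<\infty$,*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathrm P\{d(\hat B,B)>Cr_n\}\le\beta.
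$$

For the converse, put $s_*=s$ if $\kappa=\gamma/s$, and $s_*=1$ otherwise.

**Theorem 2.** *Fix any elliptical density satisfying Assumption 1, and let the errors be independent $N(0,1)$. Suppose that $k\ge2$, or that $k=1$ and $\gamma<(1+s_*)\max(1,\alpha)$. For sufficiently large $L$ there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat B}\ \sup_{B,g}\ \mathrm P\{d(\hat B,B)\ge cr_n\}\ge1/3.
$$
*The supremum is over all $B$ and all links satisfying Assumption 2. The estimator may use the density and the error law.*

Thus $r_n$ is the minimax rate, including its logarithmic factors, and knowing an elliptical design does not improve it. For every parameter choice, the two theorems show that a rate $o(n^{-1/2})$ is attainable if and only if $\alpha\le2\gamma$ or $\alpha+k\le2$. The second case arises because the predictors then have infinite variance even given the index.

For regular links, the single-index range excluded from Theorem 2 has a different exponent. It is governed by rare pairs of distant observations whose indices nearly coincide.

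**Theorem 3.** *Let $k=1$, $\kappa=\gamma/s$ and $\gamma\ge(s+1)\max(1,\alpha)$. Put*
$$
\bar r_n=n^{-(s+1)\gamma/\{\gamma+(s+1)\alpha\}}.
$$
*A modification of Algorithm 1 satisfies Theorem 1 with $\bar r_n$ in place of $r_n$. The lower bound of Theorem 2 holds with $n^{-a}\bar r_n$ in place of $r_n$, for every $a>0$.*

Algorithm 1 uses the parameters of $\mathcal P$. At a logarithmic cost they can be dispensed with, and the accuracy can be read from the data.

**Theorem 4.** *Fix an integer $\bar s\ge p$. There is a random set $\mathcal C_n$ of subspaces, constructed from the data and $\bar s$ alone, with the following property. For every class $\mathcal P$ with $s\le\bar s$, there is $C<\infty$ such that*
$$
\inf_{\mathcal P}\ \mathrm P\big\{\mathrm{Span}(B)\in\mathcal C_n,\ \ \mathrm{diam}(\mathcal C_n)\le r_n(\log n)^C\big\}\to1.
$$
*In the setting of Theorem 3, $r_n$ may be replaced by $\bar r_n$.*

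Any element of $\mathcal C_n$ is therefore an adaptive estimator. This contrasts with pointwise curve estimation, where uniformly valid confidence intervals cannot adapt to smoothness (Low, 1997). Here a difference score is nearly centered at the true subspace even when the link is poorly approximated, so tests at all resolutions can be inverted together.

Theorems 1–4 are proved in Appendices A.2–A.5.

## 3 Examples

For $t_\alpha$ predictors and links with $\gamma=\kappa=1$, Theorems 1 and 2 give the following minimax rates for every $s>1$.

| Tail index | $k=1$ | $k\ge2$ |
|---|---|---|
| $\alpha>2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha=2$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $1<\alpha<2$ | $n^{-3/(2+2\alpha)}$ | $n^{-(k+2)/(2k+2\alpha)}$ |
| $\alpha=1$ | $n^{-3/4}(\log n)^{-1/2}$ | $n^{-(k+2)/(2k+2)}$ |
| $\alpha<1$ | $n^{-(2+\alpha)/(1+\alpha)^2}$ | $n^{-(k+2)/(2k+2\alpha)}$ |

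Model NN4 of Li et al. (2024) has $g(u)=0.4u_1+3\sin(u_2/4)$. It belongs to this class, because the average of $\nabla g\nabla g^\top$ over large annuli tends to $\mathrm{diag}(0.16,9/32)$. Under their $t_3$, $t_2$ and Cauchy designs, Algorithm 1 attains $n^{-1/2}$, $(n\log n)^{-1/2}$ and $n^{-2/3}$. The design on which PSRFR does worst is the one with the fastest minimax rate.

Infinite variance is not necessary for a gain. The link $(4+u_1)(2+u_2)$ of their model N3 is regular with $\gamma=2$. With $t_3$ predictors, the corresponding class has minimax rate $n^{-(2s+2)/(3s+4)}$, which is faster than root-$n$ for every $s>1$.

## 4 Concluding Remarks

For heavy-tailed predictors, root-$n$ consistency can fall short of the optimum by a power of $n$. Optimal estimation uses extreme observations as far out as neighboring indices still allow the link to be removed. Together, Theorems 1–3 determine the minimax exponent for all regular classes, and for all classes with $k\ge2$.

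One range remains open. For $k=1$, $\kappa>\gamma/s$ and $\gamma\ge2\max(1,\alpha)$, we have only the upper bound. We also do not treat growing $p$, directions with unequal growth, or directions that enter only through the conditional variance. The procedures are built to establish rates, and their finite-sample performance has not been studied.

## Appendix

### A.1 Proof of Lemma 1

Constants in this proof do not depend on $\varepsilon$ or $\eta$. Let $b=\min(1,s-1)$ and
$$
\vartheta=\varepsilon^{2b}+\eta^{2b}+\eta^2\varepsilon^{-2}+\eta^k\varepsilon^{-2k-2}+\eta.
$$
This can be made arbitrarily small by choosing $\varepsilon$ and then $\eta$. Note that $\delta\le\eta$ and $\Lambda\delta W\le2\eta$.

*Step 1: regularity.* On $\Omega=\{1/4\le|u|\le4\}$, Assumption 2 gives $|\nabla G|\le C_0T^\gamma$ for a suitable $C_0$. On balls of a fixed small radius centered in $\Omega$, the derivatives of order $s_0$ have Hölder constant $CT^{\kappa s}=CT^\gamma\Lambda^{s-1}$. The interpolation inequality for derivatives, applied on balls of radius $c/\Lambda$, yields
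$$
|\nabla G(u)-\nabla G(u')|\le CT^\gamma(\Lambda|u-u'|)^b,\qquad u,u'\in\Omega. \tag{6}
$$
For $|u-u'|\ge c/\Lambda$ this follows from the gradient bound alone.

For $u\in\Omega$, the function $T^{p+\alpha}f\{T(\tilde Bu+\tilde Aw)\}$ is of order $\langle w\rangle^{-p-\alpha}$. Its $u$-derivatives up to order $m$ are bounded by the same order. Hence the retained $u$-coordinates have intensity of order $N$, and a cell is usable with probability of order $\rho^k$. Given these coordinates, the $w_i$ are independent, with
$$
\mathrm E(|w_i|^2\mid u_i)\le Cv(W),\qquad \mathrm{Cov}(w_i\mid u_i)\succeq c\,v(W)I_{p-k}. \tag{7}
$$
Since $\alpha+k>1$, the function $|w|\langle w\rangle^{-p-\alpha}$ is integrable on $\mathbb R^{p-k}$. Thus $\mu(u)=\mathrm E(w\mid u,|w|\le W)$ has bounded derivatives up to order $m$, uniformly in $T,W\ge1$.

By compactness, $|a_i|\le C$. For $i\ge2$ we also have $|a_i|=|L_i(u_0)-L_i(u_1)|\le C\rho$. Subtract from $G$ its Taylor polynomial at $u_1$. The remainder is zero at $u_1$, at most $CT^{\kappa s}(\rho h)^s$ at $u_0$, and at most $CT^{\kappa s}h^s$ elsewhere in the cell. The same argument applies to $\mu$. With $A_Q=\sum a_iG(u_i)$, we obtain
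$$
|A_Q|\le C\rho T^{\kappa s}h^s,\qquad |\mathrm E(V_Q\mid u_0,\dots,u_J)|\le Ch^m\le Ch^{k/2}. \tag{8}
$$

*Step 2: gradients.* The count in each local average is Poisson with mean at least $c\varepsilon^{2k}\eta^{-k}$. Within the average, the conditional means differ from the value of $G$ at its center by at most $CT^\gamma(\varepsilon t+\delta)$.

A Poisson count $M$ of mean $\lambda$ satisfies $\mathrm P(M=0)+\mathrm E(M^{-1};M>0)\le C/\lambda$. If an average is empty, the projection limits the error to $CT^\gamma$. Using (6), $\Lambda\le T^\gamma$ and $\delta/t\le\eta/\varepsilon$, we get
$$
\mathrm E|\hat G_Q-\nabla G(z_Q)|^2\le C\vartheta T^{2\gamma}. \tag{9}
$$

*Step 3: linearization.* Let $\xi_Q=\sum a_i\{Y_i-\mathrm E(Y_i\mid X_i)\}$. By (6),
$$
D_Q=Z_Q^\top\Delta+A_Q+\xi_Q+R_Q,\qquad
|R_Q|\le C\delta\{|\hat G_Q-\nabla G(z_Q)|+T^\gamma\eta^b\}\sum_i|w_i|.
$$
Independence of the two samples, (7) and (9) give $\mathrm E\sum R_Q^2\le C\vartheta\delta^2\mathcal I$.

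*Step 4: the Gram matrix.* Let $\mathrm E'$ denote expectation given the first sample. Cells of all radii correspond to disjoint regions of $\mathbb R^p$, so their contributions are conditionally independent. Unusable cells contribute zero. By (7), summing now over all cells,
$$
\lambda_{\min}(\mathrm E'H)\ge c\sum_T\rho^kv(W)\,\lambda_{\min}\Big(\sum_Q\hat G_Q\hat G_Q^\top\Big).
$$
The cells cover $\{1\le|Ou|\le2\}$. Assumption 2(c) and (6) therefore give $\sum_Q\nabla G(z_Q)\nabla G(z_Q)^\top\succeq cNT^{2\gamma}I_k$.

Apply $xx^\top\succeq\frac12yy^\top-|x-y|^2I_k$, (9) and Markov's inequality. For a suitable $\lambda_0$, they show that $\lambda_{\min}(\mathrm E'H)\ge2\lambda_0\mathcal I$ except with probability $C\vartheta$. Since $|Z_Q|\le CK$,
$$
\mathrm E'\|H-\mathrm E'H\|_F^2\le\sum_Q\mathrm E'|Z_Q|^4\le CK^2\mathcal I\le C\eta\mathcal I^2.
$$
Hence $\mathrm P\{\lambda_{\min}(H)<\lambda_0\mathcal I\}\le C\vartheta$.

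*Step 5: the score.* By (5), (7) and (8), the conditional variances of the terms $Z_Q(A_Q+\xi_Q)$ sum to at most $C\mathcal I$. The noise terms are centered, and $A_Q$ depends only on the $u$-coordinates. So (8), $h^{k/2}\asymp N^{-1/2}$ and the Cauchy–Schwarz inequality give
$$
\Big|\mathrm E'\sum Z_QA_Q\Big|\le C\sum_T\rho^kN^{1/2}T^\gamma(\rho T^{\kappa s}h^s)\le C\mathcal I^{1/2}.
$$
Thus $\mathrm E|\sum Z_Q(A_Q+\xi_Q)|^2\le C\mathcal I$.

When $\lambda_{\min}(H)\ge\lambda_0\mathcal I$, we have $\hat\Delta-\Delta=H^{-1}\sum Z_Q(A_Q+\xi_Q+R_Q)$ and $|H^{-1}\sum Z_QR_Q|^2\le\sum R_Q^2/\lambda_{\min}(H)$. Otherwise the error is $|\Delta|\le C\delta$. Altogether, $\mathrm E|\hat\Delta-\Delta|^2\le C\vartheta\delta^2+C/\mathcal I$. ∎

### A.2 Proof of Theorem 1

*The pilot.* Put $R=\log\log n$ and $F(x)=g(B^\top x)$. Every averaging ball contains a cube from a fixed grid of polylogarithmically many cubes, each of probability at least $(\log n)^{-C}$. With probability tending to one, every such ball therefore contains at least $\sqrt n$ observations.

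Given such a design, the gradient estimate has mean squared error at most $R^C(\log n)^{-2b}$ throughout $|x|\le R$. The matrix $\int_{|x|\le R}\nabla F\nabla F^\top dx$ has range $\mathrm{Span}(B)$, and by Assumption 2(c) its $k$th eigenvalue is at least $cR^{p-k}$. Weyl's inequality and the Davis–Kahan theorem show that the pilot has dimension $k$ with probability tending to one. Its error satisfies
$$
\delta_{j_0}=O_P\{R^C(\log n)^{-b}\} \tag{10}
$$
uniformly over $\mathcal P$.

*The stages.* The total Poisson sample size has mean at most $n/4$, so the data run out with probability tending to zero.

By (2), $K_{j+1}/K_j\le C_1$ for a constant depending only on the exponents. Apply Lemma 1 with $\theta=1/(2C_1^2)$. Constants may now depend on $\varepsilon,\eta$, but not on $j_0$.

At stage $j$ the largest radius is of order $T_{2^j}$, and $\Lambda h\le T^\kappa h\le\eta$. The first condition in (5) holds for small $\eta$ by geometric summation.

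Since $r_n^{-1}\ge cT_n^{\gamma+\kappa k/\tau}$ and $\eta_j\ge j^{-2}$, all radii have $2^{cj}\le K_jT^{-\gamma}\le2^{Cj}$ once $j_0$ is large. Consequently $v(W)\asymp\ell_{2^j}W^{2-\tau}$, and
$$
\mathcal I_j\asymp2^j\ell_{2^j}K_j^{2-\tau}\sum_TT^{\tau\gamma-\alpha}\asymp K_j^2(K_jr_{2^j})^{-\tau}. \tag{11}
$$
As $\tau>1$, this gives $K_j^2/\mathcal I_j\le C\eta_j\le Cj_0^{-2}$. For large $j_0$, all hypotheses of the lemma hold provided that the incoming error $\delta_j$ satisfies $\delta_jK_j\le\eta$.

Let $E_j$ be the event that $\delta_iK_i\le\eta$ for $j_0\le i\le j$, with $E_{j_0-1}$ the whole space. Put $x_j=\mathrm E(\delta_j^2K_j^2;E_{j-1})$. Conditioning on the earlier stages, Lemma 1 gives
$$
x_{j+1}\le x_j/2+C\eta_j.
$$
It follows that
$$
\mathrm P(E_{j_1+1}^c)\le\eta^{-2}\sum_jx_j\le C(x_{j_0}+1/j_0).
$$
For fixed $j_0$, the number $K_{j_0}$ is constant, so $x_{j_0}\to0$ by (10). Choose $j_0$ with $C/j_0\le\beta$. On $E_{j_1+1}$ the final error is at most $\eta/K_{j_1+1}\le Cj_0^2r_n$. ∎

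### A.3 Proof of Theorem 2

*Step 1: a path of subspaces.* Fix $B_0$. Write $X$ as an affine image of a spherical vector $Z$, with coordinates chosen so that $B_0^\top X=u_*+M(Z_1,\dots,Z_k)^\top$ and $M$ is invertible. Obtain $Z^\theta$ by replacing $(Z_1,Z_{k+1})$ with
$$
(Z_1\cos\theta+Z_{k+1}\sin\theta,\ -Z_1\sin\theta+Z_{k+1}\cos\theta).
$$
Set $U^\theta=u_*+M(Z_1^\theta,\dots,Z_k^\theta)^\top$ and $w^\theta=Z_{k+1}^\theta$. Then $\partial_\theta U^\theta=w^\theta e$, where $e=Me_1$.

The law of $(U^\theta,w^\theta)$ does not depend on $\theta$, and we usually omit the superscript. The density of $U$ is of order $\langle u\rangle^{-k-\alpha}$. Given $U$, the variable $w$ is symmetric, and Assumption 1 gives
$$
\mathrm P(|w|>x\langle U\rangle\mid U)\le Cx^{-k-\alpha}. \tag{12}
$$
Moreover, $U^\theta=u_\theta+M_\theta B_\theta^\top X$ for an orthonormal $B_\theta$. As $\theta\to0$, we have $u_\theta\to0$, $M_\theta\to I_k$ and $d(B_\theta,B_0)\asymp|\theta|$.

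*Step 2: a prior on links.* Choose $R_n=C_2n^{1/\alpha}$ so that $E=\{\max_i|X_i|\le R_n\}$ has probability at least $7/8$. On $E$, all $|U_i^\theta|\le2R_n$ for small $\theta$ and large $n$.

For $T=2^jT_n\le2R_n$, $j\ge0$, put
$$
h=c_1(T^\alpha/n)^{1/k},\qquad A_T=(T/T_n)^{\gamma+s_*\alpha/k},
$$
where $c_1$ is small enough that $h\le1/(10k)$. Since $T^\kappa h=c_1(T/T_n)^{\kappa+\alpha/k}$, both choices of $s_*$ give
$$
A_T\le C\min(T^\gamma h,\ T^{\kappa s}h^s). \tag{13}
$$

Take a grid of side $Th$, and let $z$ range over the centers of the cubes meeting $\{T\le|u|<2T\}$. Fix a smooth $\psi$ that is supported in $[-1,1]^k$ and equals one on $[-1/2,1/2]^k$. Define
$$
g_c(u)=\langle u\rangle^\gamma+\varepsilon_0\sum_{T,z}A_T\sum_{|\nu|<n}c_{T,z,\nu}\,2^{-|\nu|}\psi(x)x^\nu,\qquad x=\frac{u-z}{Th}.
$$
The coefficients are independent, with density $\cos^2(\pi c/2)$ on $[-1,1]$. This density vanishes at the endpoints and has finite Fisher information. Write $\varpi$ for the joint density.

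The series $\sum_\nu2^{-|\nu|}\|\psi x^\nu\|_{C^{s_0+1}}$ converges, and the supports for different $(T,z)$ have bounded overlap. Near radius $T$, the perturbation thus has gradient at most $C\varepsilon_0A_T/(Th)$ and order-$s$ Hölder constant at most $C\varepsilon_0A_T/(Th)^s$. By (13), every $g_c$ satisfies Assumption 2 when $\varepsilon_0$ is small and $L$ is large.

After enlarging $L$, the same holds for $g_c(u_\theta+M_\theta\,\cdot)$ when $\theta$ is small. For (c), note that this affine map changes each annulus by a vanishing fraction of its volume.

Let $P_\theta$ be the law of the sample when $Y_i=g_c(U_i^\theta)+\epsilon_i$ and $c\sim\varpi$. It is a mixture of admissible laws with subspace $\mathrm{Span}(B_\theta)$. Its score in $\theta$ is
$$
\sum_{i=1}^nw_iS_i,\qquad S_i=\mathrm E\{\partial_eg_c(U_i)\,\epsilon_i\mid\mathbf U,\mathbf Y\},
$$
where boldface denotes the whole sample. Jensen's inequality gives
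$$
\mathrm E(S_i^2\mid\mathbf U)\le C\langle U_i\rangle^{2\gamma-2}. \tag{14}
$$

*Step 3: observations beyond $T_n$ have small scores.* Suppose that $T\le|U_1|<2T$, and let $z$ be the center of the cube containing $U_1$. Put $x_i=(U_i-z)/(Th)$ and $\mathcal N=\{i\ne1:x_i\in[-1,1]^k\}$. Define
$$
P(x)=\prod_{i\in\mathcal N}\frac{(x-x_i)^\top(x_1-x_i)}{|x_1-x_i|^2},\qquad
\Pi=\prod_{i\in\mathcal N}\frac{3\sqrt k}{|x_1-x_i|}.
$$
The coefficient norm $\sum_\nu2^{|\nu|}|P_\nu|$ is submultiplicative, so it is at most $\Pi$.

The function $\chi(u)=\psi(x)P(x)$ equals one at $U_1$ and zero at every other $U_i$. It is the derivative of $g_c$ along a coefficient direction $\dot c$ with $|\dot c|\le C\Pi/A_T$. The derivative of the log-likelihood along $\dot c$ is therefore $\epsilon_1$. Integrating by parts in the posterior,
$$
S_1=-\mathrm E\{\partial_e\chi(U_1)+\partial_eg_c(U_1)\,\partial_{\dot c}\log\varpi(c)\mid\mathbf U,\mathbf Y\}.
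$$
By (13), $|\partial_e\chi(U_1)|\le C\Pi/(Th)\le CT^{\gamma-1}\Pi/A_T$. Also $\mathrm E\{(\partial_{\dot c}\log\varpi)^2\mid\mathbf U\}\le C|\dot c|^2$. Together with (14), these bounds give
$$
\mathrm E(S_1^2\mid\mathbf U)\le CT^{2\gamma-2}\min(1,\Pi/A_T)^2.
$$
For $0<q<k$, independence of the remaining observations yields
$$
\mathrm E(\Pi^q\mid U_1)\le\exp\Big\{CnT^{-\alpha}h^k\int_{[-1,1]^k}|x-x_1|^{-q}dx\Big\}\le C.
$$
Consequently, whenever $0<q<k$ and $q\le\sigma\le2$,
$$
\mathrm E\{|\langle U_1\rangle S_1|^\sigma;\ T\le|U_1|<2T\}\le CT^{\sigma\gamma-\alpha}A_T^{-q}. \tag{15}
$$

We can choose $q<\min(k,2)$ with $\tau\gamma-\alpha<q(\gamma+s_*\alpha/k)$. For $k\ge2$, take $q$ close to $2$. For $k=1$, a value close to $1$ works precisely when $(\tau-1)\gamma<(1+s_*)\alpha$, which is the hypothesis of the theorem. Use (14) below $T_n$ and sum (15) geometrically above it. This gives
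$$
\mathrm E\{|\langle U_1\rangle S_1|^\tau;\ |U_1|\le2R_n\}\le C\int_1^{T_n}x^{\tau\gamma-\alpha-1}dx. \tag{16}
$$

*Step 4: total variation.* The score may have infinite variance, so we bound its first moment. Let $\Psi(x)=\min(x^2,|x|)$. Integrating (12), with $k+\alpha>1$, gives for every real $y$
$$
\mathrm E\{\Psi(yw/\langle U\rangle)\mid U\}\le C\min(\ell_n|y|^\tau+n^{-1},\ |y|). \tag{17}
$$
When $k+\alpha=2$, the first bound follows from the estimate $Cy^2\log(3+1/|y|)$.

Put $\zeta_i=r_nw_iS_i1\{|U_i|\le2R_n\}$. By (2), (16) and (17), $\sum_i\mathrm E\Psi(\zeta_i)\le C$. Given $(\mathbf U,\mathbf Y)$, the $\zeta_i$ are independent and symmetric. Splitting each at $|\zeta_i|=1$ gives
$$
\mathrm E\Big|\sum_i\zeta_i\Big|\le\Big\{\sum_i\mathrm E\Psi(\zeta_i)\Big\}^{1/2}+\sum_i\mathrm E\Psi(\zeta_i). \tag{18}
$$
On $E$, the score equals $r_n^{-1}\sum\zeta_i$. Integrating the derivative of the density along the path, we obtain
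$$
\mathrm{TV}(P_0,P_\theta)\le\mathrm P(E^c)+C|\theta|/r_n.
$$
For $\theta$ a small multiple of $r_n$, this is at most $1/4$, while $d(B_\theta,B_0)\asymp r_n$. Every test between the two mixtures then has an error probability of at least $3/8$. Applying this to the test that selects the subspace nearer to $\hat B$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $\bar T_n=\bar r_n^{-1/\gamma}$, so that $\bar T_n\ge T_n$. With $N=nT^{-\alpha}$,
$$
N^{s+1}T^{-\gamma}=(\bar T_n/T)^{\gamma+(s+1)\alpha}. \tag{19}
$$

*Upper bound.* Given a large $K\le1/\bar r_n$, use only the largest radius with $T^\gamma\le K$. Let $\rho$ be the largest power of two not exceeding $\min(1,T^{-\gamma}h^{-s})$. Then $\Lambda=1$, $W\asymp1$, $N\ge n^c$, and the first condition in (5) holds. By (19),
$$
\mathcal I/K^2\asymp\min(N,\ N^{s+1}T^{-\gamma})\ge\min\{n^c,\ (K\bar r_n)^{-1}\}. \tag{20}
$$
Use this update at stage $j$, with $K_j=\eta_j/\bar r_{2^j}$. Then $h\le\eta$ and $K_j^2/\mathcal I_j\le C\eta_j$ for large $j_0$. The recursion in Appendix A.2 applies unchanged.

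*Lower bound.* Use the prior of Appendix A.3, and replace $r_n$ by $\bar r_n$ in $\zeta_i$. Here $A_T=T^\gamma N^{-s}\le n^C$. Choose $q<1$ so that $A_T^{1-q}\le n^{a/2}$.

For $T\le\bar T_n$, apply (15) with $\sigma=\tau$ and the first bound in (17). By (19), the contribution of this radius to $\sum\mathrm E\Psi(\zeta_i)$ is at most
$$
C+C\ell_nn^{a/2}(T/\bar T_n)^{(\tau-1)\gamma-(s+1)\alpha}\le C\ell_nn^{a/2},
$$
because the exponent is nonnegative. Since $\tau\gamma>\alpha$, the region $|U_i|<T_n$ obeys the same bound as the radius $T_n$.

For $T>\bar T_n$, apply (15) with $\sigma=1$ and the second bound in (17). The contribution is at most $Cn^{a/2}(\bar T_n/T)^{(s+1)\alpha}$.

There are $O(\log n)$ radii, so the total is at most $Cn^a$. By (18), $\mathrm{TV}(P_0,P_\theta)\le1/8+C|\theta|n^a/\bar r_n$. We conclude as before. ∎

### A.5 Proof of Theorem 4

*Construction.* Compute the pilot, which uses no parameter of $\mathcal P$. By (10), we may assume that it has dimension $k$ and error at most $1/(2\log\log n)$.

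Put $\hat\alpha=\log n/\log\max_i|X_i|$, and define $\hat v$ as $v$ with $\hat\alpha$ in place of $\alpha$. Assumption 1 gives $\hat\alpha-\alpha=O_P(1/\log n)$. With probability tending to one,
$$
(\log n)^{-1/2}\le\hat v(W)/v(W)\le(\log n)^{1/2}\qquad(1\le W\le n). \tag{21}
$$

From the other half of the data, take $\lceil\log^4n\rceil$ independent pairs of Poisson samples, each sample of mean size $n'=n/(8\lceil\log^4n\rceil)$. Fix an $e^{-\log^3n}$-net of the $k$-dimensional subspaces, with at most $e^{C\log^3n}$ elements, and choose $(\tilde B,\tilde A)$ for each element.

Consider all tuples $(T,h,\rho,W,t,\varepsilon,\Gamma)$ of powers of two in $[e^{-\log^2n},e^{\log^2n}]$ with $T\ge1$, $h,\rho\le1$ and $1\le W\le n$. Their number is polylogarithmic. For a given tuple, a pair of samples *rejects* $\tilde B$ if
$$
\Big|\sum_QZ_QD_Q\Big|^2>(\log n)\,\Gamma^2\hat v(W)\sum_Q(1+D_Q^2), \tag{22}
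$$
where the sums run over usable cells.

Discard a net point if a majority of the pairs reject it for some tuple, or if it is farther than $1/\log\log n$ from the pilot. Let $\mathcal C_n$ be the closed $e^{-\log^3n}$-neighborhood of the remaining points.

By (21), it suffices to prove the level bound with $(\log n)\hat v$ replaced by $(\log n)^{1/2}v$, and the power bound with it replaced by $(\log n)^{3/2}v$. These modified tests are independent across pairs.

*Level.* Let $\delta\le e^{-\log^3n}$, and take any tuple. We have $D_Q=A_Q+\xi_Q+R'_Q$, where $|R'_Q|\le CT^\gamma\delta W\le n^{-3}$.

Condition on the first sample and on the retained $u$-coordinates. The bounds (7) and the second bound in (8) do not depend on the tuning (4). There are at most $Ch^{-k}$ cells, so the conditional second moment of $\sum Z_Q(A_Q+\xi_Q)$ is at most
$$
C\Gamma^2v(W)\sum(1+A_Q^2)+C\Gamma^2h^k\Big(\sum|A_Q|\Big)^2\le C\Gamma^2v(W)\sum(1+A_Q^2).
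$$
The conditional mean of $\sum\xi_Q^2$ is at most $C$ times the number of usable cells. Hence $\sum(1+A_Q^2)=O_P\{\sum(1+D_Q^2)\}$. The terms $R'_Q$ contribute $O_P(\Gamma/n)$ to the score.

The left side of (22) is therefore $O_P\{\Gamma^2v(W)\sum(1+D_Q^2)\}$, uniformly over tuples and over $\mathcal P$. For large $n$, the rejection probability is at most $1/4$.

*Power.* Let $r_{n'}\log^5n\le\delta\le2/\log\log n$. Apply Lemma 1 with $\theta=1/100$, taking $\varepsilon$ to be a power of two, and set $K=\eta/\delta$. We claim that some single radius satisfies its hypotheses at sample size $n'$, with
$$
\mathcal I\ge K^2\log^2n. \tag{23}
$$
Take $\rho=1$, and consider the $O(\log n)$ radii with $T^\kappa h\le\eta$.

- If all of them have $T^\gamma\le K$, use $v(W)\ge cW^{2-\tau}$ as in (11). Their values of $\mathcal I$ sum to at least $cK^2(Kr_{n'})^{-\tau}/\log n$, so one of them satisfies (23).
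- Otherwise take the largest radius with $T^\gamma\le K$, which exists since $K\to\infty$. Then $\mathcal I\ge cK^2N\ge K^2n^{c'}$ for some $c'>0$.

In the setting of Theorem 3, (20) proves the claim with $\bar r_{n'}$ in place of $r_{n'}$. In every case (23) implies $W^2\le Cn\,v(W)$. Since $\tau>1$, this gives $W\le n$, so the tuning (4) is one of our tuples.

Lemma 1 now gives $\mathrm E|\hat\Delta-\Delta|^2\le\delta^2/50$ for large $n$. With probability at least $0.9$, we thus have $|\hat\Delta|\ge\delta/2$. This forces $\lambda_{\min}(H)\ge\lambda_0\mathcal I$, and so
$$
\Big|\sum Z_QD_Q\Big|^2=|H\hat\Delta|^2\ge c\,\mathcal I^2\delta^2\ge c\,\mathcal I\log^2n.
$$
For this tuple, $|A_Q|\le C$ and $|R'_Q|\le C\delta K\le C$. Hence $\mathrm E\{\Gamma^2v(W)\sum(1+D_Q^2)\}\le C\mathcal I$. For large $n$, the rejection probability is at least $3/4$.

*Conclusion.* By Hoeffding's inequality, each relevant majority errs with probability at most $e^{-c\log^4n}$. Take a union bound over tuples and net points. With probability tending to one, the net point nearest to $\mathrm{Span}(B)$ survives, and every survivor is within $r_{n'}\log^5n$ of $\mathrm{Span}(B)$. Finally, $r_{n'}\le r_n(\log n)^C$, and likewise for $\bar r_n$. ∎
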